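# WHEN PERPLEXITY MUST REVERSE THE VERDICT: AN EXCHANGE RATE BETWEEN A GENERATOR'S LOSS AND WHAT IT CAN TEACH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In recursive training, interventions that help the rare tail can worsen held-out perplexity. We ask whether a better decoder or learner could remove this conflict. Consider any source with $V$ possible responses per prompt, and any generator whose excess log-loss per sample is $\epsilon$. We prove that $T$ independent synthetic samples can be simulated exactly from $2T$ real samples and an expected $O(1+T\epsilon\log TV)$ nats of advice, by a procedure that knows neither the source nor the generator. With per-sample excess loss capped, $\epsilon\ge1/T$ and computation unlimited, synthetic data can therefore be worth $G\ge4$ times as much real data only if the teacher's excess loss is $\Omega(G/\log TV)$ times its student's. The rate is tight up to constants for every class of sources, provided generation is unprompted and the alphabet is large and half unused. Under the same conditions we determine, for Zipf-distributed facts, the frontier between excess loss and forced-choice error over all fixed-budget loops with a constant fraction of fresh data. Along it the two metrics move in opposite directions. For the ordinary counting learner we find the corresponding frontier with no unused symbols and no coding.

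## 1 INTRODUCTION

A model whose output trains its successor can be judged by how well it predicts real text, or by what it passes on. Anonymous (2026) found that held-out perplexity and rare-token loss ranked two sampling temperatures oppositely in half of their recursive-training conditions, and they checked the rare-token verdict with a forced-choice probe. They trace the disagreement to the small weight that perplexity gives the tail.

That explains how the metrics can disagree. It does not say whether they have to. Temperature is a crude instrument, and a better generator might teach far more of the tail than real data does while keeping an excellent perplexity. Selecting on perplexity would then cost nothing.

We show that large gains of this kind must be paid for. A perfect model of the source produces real data, so it teaches exactly what real data teaches. Anything more has to be carried by its errors, and we determine how much those errors can carry. The direct arguments are too weak for this. At excess loss $\epsilon$, Pinsker's inequality says nothing about a training set of size $T\gg1/\epsilon$. Coupling synthetic samples to real ones individually can change order $T\sqrt\epsilon$ of them. The correct budget is $T\epsilon$, up to a logarithm.

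There are four results.

**A simulation theorem.** Synthetic data is real data plus $O(1+T\epsilon\log TV)$ nats of advice. This holds for every source with $V$ responses per prompt, and it does not depend on the learner or the task (Theorem 1).

**A price for beating real data.** A student that reaches capped excess loss $\eta$ from a teacher at $\epsilon\ge1/T$ is matched, up to a constant factor, by a computationally unrestricted learner on $O(T+T(\epsilon/\eta)\log TV)$ real samples (Theorem 2).

**A converse for every class.** For unprompted generation over a large alphabet with unused symbols, teaching at excess loss $\epsilon$ is equivalent to learning a list of $\exp(\Theta(T\epsilon\log V))$ candidates from real data (Theorem 3).

**The frontier for recursive training.** Under the same conditions, loops with fresh data attain the bound on Zipf facts without an omniscient teacher (Theorem 4). A counting learner with a simple tail-inflating decoder attains the same exponents (Theorem 5).

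## 2 RELATED WORK

**Perplexity and the tail.** Shumailov et al. (2024) documented tail loss under recursive training, and Suresh et al. (2025) gave its rate for the counting learner. Anonymous (2026) bound the weight that perplexity puts on endangered tokens. Le (2026) reports a similar reversal in trigram lineages, where a filter favouring rare words improves coverage and worsens perplexity. Aiyer et al. (2026) show that likelihood can misrank models in total variation. These works exhibit disagreements, whereas our bounds hold against every procedure.

**Limits on recursive training.** In the model of Hutter (2021), Dohmatob et al. (2024) show that a given generator with tail index $\beta'<\beta$ yields error $T^{-(\beta-1)/\beta'}$. That result fixes the learner and does not charge the generator for its loss. The closest lower bound we know is that of Kanabar & Gastpar (2025). It covers loops with fresh data, for $\ell_1$ and $\ell_2$ risk over the full simplex, in terms of the previous estimate's deviation probabilities. Theorem 2 holds source by source and depends on the generator only through its loss. Prystawski et al. (2025) bound iterated learning over a channel of given rate. Here the rate is derived from perplexity.

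**Borrowed tools.** Theorem 1 combines the sampling lemma of Harsha et al. (2010) with a two-candidate tournament like the one used for watermarking by Dathathri et al. (2024). Turning short advice into a learner by enumeration follows Ashtiani et al. (2020), and Ben-David et al. (2023) relate that idea to list learning. Lemma 2 is a version of $\rho$-estimation (Baraud et al., 2017) with the statistic of Suresh (2021). The converses use Reed & Solomon (1960) codes and the fingerprints of Karp & Rabin (1987). Charging hidden messages in relative entropy goes back to Cachin (2004), and Cloud et al. (2025) observe hidden transmission between language models.

## 3 SETTING AND THEORY

**Setting.** A sample $z=(x,y)$ consists of a prompt $x$ from a countable set and a response $y$ from a set of size $V\ge2$. The *source* $p$ is any distribution on samples. A *model* is a conditional distribution $q(y\mid x)$, and we also write $q$ for the joint law $p(x)q(y\mid x)$. Generation is *unprompted* when there is only one prompt.

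Like Anonymous (2026), we cap the extra loss on one sample at a constant $\Lambda$, here at least 2. The *excess loss* and the squared Hellinger distance are

$$\mathcal D(q)=\sum_z p(z)\min\Big\{\log\frac{p(z)}{q(z)},\Lambda\Big\},\qquad H^2(p,q)=\sum_z\big(\sqrt{p(z)}-\sqrt{q(z)}\big)^2 .$$

Without the cap, $\mathcal D(q)$ is $\mathrm{KL}(p\|q)$, the log of the ratio between the model's perplexity and the best possible. We have

$$H^2(p,q)\le\mathcal D(q)\le\min\{\mathrm{KL}(p\|q),\,C_\Lambda H^2(p,q)\}.\tag{1}$$

Every lower bound on $\mathcal D$ is therefore a lower bound on the uncapped loss. Constants depend only on $\Lambda$, and in Section 5 also on $\alpha$ and $\beta$.

A *student* is any randomized map from $T$ samples to a model. A *teacher* is a model $q$, possibly random, that may depend on $p$ in any way. Given $q$, the student receives $T$ independent draws from it.

A *loop* with fresh fraction $\alpha\in(0,1)$ trains $q_0$ on $T$ real samples, and trains $q_{t+1}$ on $T$ independent draws from $\alpha p+(1-\alpha)q_t$. The student may change with $t$, but only the training set passes between generations. By convexity this mixture is within $H^2(p,q_t)$ of the source.

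### 3.1 SYNTHETIC DATA AS REAL DATA PLUS ADVICE

Advice strings come from a fixed prefix-free set. Their lengths $|a|$ are measured in nats, so $\sum_ae^{-|a|}\le1$.

**Lemma 1** (Harsha et al., 2010). *Let $U_1,U_2,\dots$ be independent and uniform on a finite set. For every distribution $\nu$ on that set, one can choose a random index $\kappa$ with $U_\kappa\sim\nu$ whose expected length, in a fixed prefix-free code for the integers, is at most $C(1+\mathrm{KL}(\nu\|\mathrm{Unif}))$.*

**Theorem 1** (Simulation). *There are a map $\Phi$ and a random seed $U$, depending only on $T$ and $V$, with the following property. Let $p$ be any source, $q$ any model, and $Z$ a sequence of $2T$ real samples independent of $U$. A helper who sees $(p,q,Z,U)$ can choose random advice $a$ so that $\Phi(Z,U,a)$ has exactly the law of $T$ independent draws from $q$, and*

$$\mathbb E|a|\le C\big(1+T\,H^2(p,q)\log(TV)\big).\tag{2}$$

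The helper pairs up the real samples and picks one from each pair with a slightly biased coin. A bias of size $\sqrt\epsilon$ corrects the small, widespread differences between $p$ and $q$. By Lemma 1 it costs only $O(\epsilon)$ nats per pair to communicate. The large differences have total mass $O(\epsilon)$, and the helper repairs those by writing out new responses.

### 3.2 THE PRICE OF BEATING REAL DATA

A learner with no helper can try every advice string and select among the results on further real data.

**Lemma 2** (selection). *Let $m_j$ be countably many models with weights satisfying $\sum_je^{-\Delta_j}\le1$. From $N$ real samples one can select $\hat k$ so that, for every source and every $j$,*
$$\mathbb E H^2(p,m_{\hat k})\le512\big(H^2(p,m_j)+(\Delta_j+1)/N\big).$$

A *benchmark* is a known score $\ell(m,z)\in[0,1]$. Its error on a model $m$ is $\mathbb E_{z\sim p}\ell(m,z)$.

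**Theorem 2** (Real data matches the student). *Fix a student and $N\ge1$. For a source $p$ and a teacher $q$, put $R=1+T\,\mathbb EH^2(p,q)\log(TV)$.*

***(a)*** *There is a learner on $2T+N$ real samples whose expected excess loss is at most $C(\eta+R/N)$, for every source and teacher. Here $\eta$ is the student's expected excess loss under that teacher.*

***(b)*** *For each benchmark there is a learner on $2T+N$ real samples whose expected error exceeds the student's by at most $C\sqrt{R/N}$, for every source and teacher.*

**Corollary 1** (Forced reversal).

***(a)*** *Let $\epsilon\ge1/T$ and $\eta>0$. Suppose that on every source in a class, some teacher with $\mathcal D(q)\le\epsilon$ brings a fixed student to expected excess loss at most $\eta$. Suppose also that no learner on $GT$ real samples attains $C'\eta$ throughout the class, for a suitable constant $C'$. Then*
$$\epsilon\ge\frac{(G-3)\,\eta}{\log(TV)}.\tag{3}$$

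***(b)*** *For every loop and every $t\ge1$, some learner on $O(T\log TV)$ real samples has expected excess loss at most $C(\mathbb E\mathcal D(q_{t-1})+\mathbb E\mathcal D(q_t)+1/T)$ on every source.*

**Reading the bounds.** Once the data multiplier $G$ is well above $\log(TV)$, the teacher must have a much larger excess loss than its own student. Part (b) does not depend on $t$. A loop may consume unlimited fresh data over time, yet the perplexity it can sustain is worth only $O(T\log TV)$ real samples.

## 4 THE EXCHANGE RATE IS TIGHT FOR EVERY CLASS

For the converse the generator needs room in which to write.

**Assumption S.** Generation is unprompted and $V\ge T^3$. A known set of at least $V/2$ *spare* symbols has probability zero under every source considered.

Let $Q$ be the largest power of two with $Q^2\le V/2$, and identify $\mathbb F_Q^2$ with spare symbols. For a polynomial $f$ over $\mathbb F_Q$, let $u_f$ be uniform on its graph.

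**Lemma 3** (embedding). *Suppose each of $n$ independent samples is drawn from $u_f$ with probability at least $\sigma$, and is otherwise not spare. If $\deg f<k\le\min\{n\sigma/4,Q/2\}$, then $f$ can be recovered except with probability $e^{-n\sigma/16}$, and failure is always detected.*

Such a polynomial holds $k\log Q\asymp k\log V$ nats. Mixing $u_f$ into the source with weight $\sigma$ costs only $-\log(1-\sigma)$ in loss.

We compare three properties of a class $\mathcal P$ of sources.

- It is *$(T,\epsilon,\eta)$-teachable* if there is a student such that every $p\in\mathcal P$ has a teacher with $\mathcal D(q)\le\epsilon$ that brings the student to excess loss at most $\eta$ with probability at least $2/3$.
- It is *$(T,R,\eta)$-listable* if a randomized map sends $T$ real samples to at most $e^R$ models so that, for every $p\in\mathcal P$, one of them has excess loss at most $\eta$ with probability at least $1/2$.
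- Its local entropy $\mathrm{Ent}(\epsilon,\eta)$ is the log of the largest size of a subset of $\mathcal P$ whose pairwise values of $H^2$ all lie in $(9\eta,4\epsilon]$.

**Theorem 3** (Teaching is list learning). *Under Assumption S, let $T$ exceed a constant, $1/T\le\epsilon\le1$ and $0<\eta\le\epsilon$. Put $R=T\epsilon\log V$.*

***(a)*** *A $(T,\epsilon,\eta)$-teachable class is $(2T,CR,\eta)$-listable.*

***(b)*** *A $(T,R,\eta)$-listable class is $(CT,\epsilon,C\eta)$-teachable, by teachers with $\mathrm{KL}(p\|q)\le\epsilon$.*

***(c)*** *A $(T,\epsilon,\eta)$-teachable class has $\mathrm{Ent}(\epsilon,\eta)\le CR$. Conversely, suppose that $\mathrm{Ent}(\epsilon,\eta)\le R$, and that some learner on $T$ real samples reaches excess loss $\epsilon$ with probability at least $1/2$ on every source in the class. Then the class is $(CT,\epsilon,C\eta)$-teachable.*

**The frontier as an equation.** The last hypothesis of (c) allows the teacher to be at least as bad as a model trained on real data. In that range the trade-off between teacher and student is, up to the stated constants,
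$$\mathrm{Ent}(\epsilon,\eta)\asymp T\epsilon\log V .$$

## 5 THE FRONTIER FOR RECURSIVE TRAINING

The teachers of Theorem 3 know the source. A loop has to acquire its knowledge and hand it on at every step.

### 5.1 ARBITRARY LEARNERS ON ZIPF FACTS

Fix $\beta>1$ and put $c=1-1/\beta$. There are $F=\lfloor V/4\rfloor$ facts, with frequencies $\pi_i\propto i^{-\beta}$ and independent uniform answers $\theta_i\in\{0,1\}$. The unprompted source emits the symbol $(i,\theta_i)$ with probability $\pi_i$. Symbols not of the form $(i,y)$ are spare.

A model answers fact $i$ by the larger of $q(i,0)$ and $q(i,1)$, with ties going to 0. Its *forced-choice error* $\mathrm{err}(q)$ is the $\pi$-mass of its wrong answers. For a loop define
$$\epsilon=\limsup_t\mathbb E\mathcal D(q_t),\qquad e=\limsup_t\mathbb E\,\mathrm{err}(q_t),$$
where the expectations include $\theta$. The best learner on $T$ real samples scores $\Theta(T^{-c})$ on both metrics.

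**Theorem 4** (Loss against knowledge). *Let $T$ be large, $T^3\le V\le\exp(T^{1/(2\beta)})$, and $T'=T\log V$.*

***(a)*** *Every loop satisfies*
$$\epsilon\gtrsim T'^{-c}\qquad\text{and}\qquad e\gtrsim(T'\epsilon)^{-(\beta-1)}.$$

***(b)*** *For every $\epsilon_0\in[CT'^{-c},1]$, some loop has $\epsilon\le\epsilon_0$ and $e\lesssim(T'\epsilon_0)^{-(\beta-1)}$.*

**Opposite rankings.** Along the frontier, dividing the forced-choice error by $G$ multiplies the excess loss by order $G^{1/(\beta-1)}$. Both are measured on the same model.

For example, take $\beta=2$ and $V$ polynomial in $T$, and ignore logarithms. A loop whose excess loss matches that of real data has error at least $T^{-1/2}$. Error $T^{-1}$ is attainable, but only with excess loss of order one.

**The logarithm is necessary.** At the other end of the frontier, a loop sustains excess loss $O((T\log V)^{-c})$. Matching this takes order $T\log V$ real samples, so Corollary 1(b) is sharp.

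### 5.2 THE COUNTING LEARNER

The loop in Theorem 4(b) writes coded messages to its successor. The same exponents appear without them.

Let $p_1\ge p_2\ge\cdots$ be any unprompted source on a countable alphabet, and put $S(L)=\sum_{i>L}p_i$. The trained model $\hat p_t$ is the empirical distribution of its training set. A *decoder* chooses the generator $q_t$ to be any distribution on the support of $\hat p_t$, possibly using $p$ and the whole history.

Let $E_t$ be the mass of $p$ outside that support. Write $\bar E$ and $\bar{\mathcal D}$ for the limits superior of the time averages of $\mathbb EE_t$ and $\mathbb E\mathcal D(\hat p_t)$. As in the experiments of Anonymous (2026), the loss here is that of the trained model before decoding.

**Theorem 5** (The price of coverage). *Let $L\ge2$ satisfy $0<S(L)\le L/(16T)$, and put*
$$\Psi=\frac LT\log\frac{L}{T\,S(L)}.$$

***(a)*** *Every decoder with $\bar E<S(2L)$ has $\bar{\mathcal D}\ge\Psi/5$.*

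***(b)*** *Let $b=\lceil2+2/\alpha\rceil$ and suppose $\sigma=(b+3)\Psi/(1-\alpha)\le1$. Consider the decoder that draws a uniformly random known item with probability $\sigma$, and otherwise uses top-$bL$ sampling. It has $\bar E\le(1+3/\alpha)S(L)$ and $\bar{\mathcal D}\le C\Psi$.*

On a Zipf source, missing mass of order $T^{-c}/G$ thus costs excess loss of order $T^{-c}G^{1/(\beta-1)}\log G$. This holds once $G$ exceeds a constant, and until the cost reaches a small constant.

## 6 LIMITATIONS AND CONCLUSION

**Constants.** The bounds concern orders of magnitude. They do not decide the sign of small effects such as those measured by Anonymous (2026), whose main protocol also has no fresh data.

**Scope.** Training sets are independent draws given the generator, and our loops inherit neither weights nor a growing pool. The learners in Theorem 2 are not efficient, and the guarantee in part (a) is for the capped loss. Theorems 3 and 4 need spare symbols and unprompted generation.

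**Long responses.** Loss is measured per sample. If a response is a long document with excess loss of order one, the advice in Eq. (2) is long enough to write out every response. Theorem 1 then imposes no restriction.

**Conclusion.** A generator's excess loss limits what its samples can teach beyond real data, and under Assumption S the limit is attained. For Zipf facts over a polynomial alphabet, insisting on the best perplexity gives up every polynomial gain in forced-choice error that recursion could deliver. A generator meant to produce training data should therefore also be evaluated by what its students learn.

## GUIDE TO THE APPENDICES

Appendix A proves the results of Section 3, Appendix B those of Section 4, and Appendix C those of Section 5. Apart from textbook facts, only Lemma 1 is used without proof.

## A PROOFS FOR THE SIMULATION AND ITS CONSEQUENCES

**Proof of Eq. (1).** Put $f(u)=\min\{-\log u,\Lambda\}+u-1$. Then
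$$\mathcal D(q)=\sum_{p(z)>0}p(z)f\big(q(z)/p(z)\big)+q\{p=0\}.$$
The same formula with $(\sqrt u-1)^2$ in place of $f(u)$ gives $H^2$.

For $u\ge e^{-\Lambda}$, the inequality $-\log u\ge2(1-\sqrt u)$ gives $f(u)\ge(\sqrt u-1)^2$. For smaller $u$ we have $f(u)\ge\Lambda-1\ge1\ge(\sqrt u-1)^2$. The ratio $f(u)/(\sqrt u-1)^2$ extends continuously to $[0,\infty]$, so it is bounded. Finally, capping can only decrease the loss. □

**Proof of Theorem 1.** Write $H^2=H^2(p,q)$. For $u\ge0$ let $\bar u$ be $u$ clipped to $[3/4,5/4]$. Then
$$(\bar u-1)^2\le5(\sqrt u-1)^2,\qquad|u-\bar u|\le5(\sqrt u-1)^2.\tag{4}$$
The first holds because $(1+\sqrt{\bar u})^2\le5$ and $|\sqrt{\bar u}-1|\le|\sqrt u-1|$. With $s=\sqrt u$, the second follows from
$$5(s-1)^2-(s^2-\tfrac54)=(2s-\tfrac52)^2,\qquad3(s-1)^2-(\tfrac34-s^2)=(2s-\tfrac32)^2.$$

On the support of $p$, let $w=q/p$ and $v(x,y)=\bar w(x,y)-\mathbb E_p[\bar w\mid x]$. Then $|v|\le1/2$ and $\mathbb E_p[v\mid x]=0$. Taking $p\bar w=0$ off the support, Eq. (4) gives
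$$\mathbb E_pv^2\le5H^2,\qquad\sum_z|p\bar w-q|\le5H^2.\tag{5}$$

*Step 1: a tournament.* Group the real samples into pairs $(Z_j,Z_j')$ for $j\le T$. Independently for each $j$, declare $Z_j$ the winner with probability
$$\tfrac12\big(1+v(Z_j)-v(Z_j')\big),$$
and $Z_j'$ otherwise. The winners are independent with law $\tilde q=p(1+v)$, which has the same prompt marginal as $p$ and $q$.

We have $\tilde q-q=(p\bar w-q)+p(1-\mathbb E_p[\bar w\mid x])$. The second term has $\ell_1$ norm $\sum_x|\sum_y(q-p\bar w)(x,y)|\le5H^2$. Together with Eq. (5), this gives $\mathrm{TV}(\tilde q,q)\le5H^2$.

*Step 2: sending the outcomes.* Let $\nu_Z$ be the law of the $T$ outcome bits given $Z$. A coin with probability $(1+\delta)/2$ has divergence at most $\delta^2$ from a fair coin. Hence
$$\mathbb E\,\mathrm{KL}(\nu_Z\|\mathrm{Unif})\le\sum_j\mathbb E\big(v(Z_j)-v(Z_j')\big)^2\le10TH^2.$$
Let the seed $U$ be a sequence of independent uniform elements of $\{0,1\}^T$. By Lemma 1, the helper can name an index $\kappa$ such that $U_\kappa\sim\nu_Z$ given $Z$, at expected length $C(1+TH^2)$. Reading $U_\kappa$ as the outcomes reproduces the law in Step 1.

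*Step 3: repairs.* Independently for each winner $(x,y)$, the helper keeps $x$ and updates $y$ by a maximal coupling of $\tilde q(\cdot\mid x)$ with $q(\cdot\mid x)$. The results are independent with law $q$. The expected number of changed responses is $T\cdot\mathrm{TV}(\tilde q,q)\le5TH^2$.

The advice consists of $\kappa$, then a flag, a position and a new response for each change, then a terminating flag. This format is prefix-free, and each change costs $O(\log TV)$ nats. The map $\Phi$ reads off the winners and applies the changes, which requires neither $p$ nor $q$. □

**Proof of Lemma 2.** Put $h_k=H(p,m_k)$. For a pair $j,k$ let $\psi_{jk}=(m_k-m_j)/(m_k+m_j)$, with $0/0=0$. The prompt probability cancels, so $\psi_{jk}$ can be computed without knowing $p$. Put
$$d=\sum_z\frac{(m_k-m_j)^2}{m_k+m_j}\ \ge\ H^2(m_j,m_k)\ \ge\ \tfrac12h_k^2-h_j^2 .$$

Under $m_j$, the function $\psi=\psi_{jk}$ has mean $-d/2$ and second moment at most $d$. Since $|\psi|\le1$, we get $\|\psi\sqrt p\|_2\le\sqrt d+h_j$. Cauchy–Schwarz then gives $|\mathbb E_p\psi-\mathbb E_{m_j}\psi|\le h_j(2\sqrt d+h_j)$. Therefore
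$$\mathbb E_p\psi\le-d/4+5h_j^2,\qquad\mathbb E_p\psi^2\le2d+2h_j^2.$$
Using $e^u\le1+u+u^2$ for $|u|\le1$,
$$\mathbb E_pe^{\psi/16}\le1-\frac d{128}+\frac{41h_j^2}{128}\le\exp\Big(\frac{h_j^2}3-\frac{h_k^2}{256}\Big).\tag{6}$$

From the samples $z_1,\dots,z_N$, form the antisymmetric array
$$G_{jk}=\frac1{16}\sum_{n\le N}\psi_{jk}(z_n)+\Delta_j-\Delta_k.$$
Each $r_j=\sup_kG_{jk}$ is finite and nonnegative. Select the first $\hat k$ with $r_{\hat k}\le\inf_kr_k+1$.

Fix $j$ and let $\xi=\log\sum_k\exp(G_{jk}+Nh_k^2/256)$. By Eq. (6) and Jensen's inequality, $\mathbb E\xi\le Nh_j^2/3+\Delta_j$. Also $r_j\le\xi$, so
$$\frac{Nh_{\hat k}^2}{256}\le\xi-G_{j\hat k}=\xi+G_{\hat kj}\le\xi+r_{\hat k}\le2\xi+1.$$
Taking expectations finishes the proof. □

**Proof of Theorem 2.** The learner takes $2T$ samples $Z$, and draws $U$ and the student's coins. For every advice string $a$, let $m_a$ be the student's output on $\Phi(Z,U,a)$ with those coins.

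For the analysis, let $a^*$ be the advice of Theorem 1 for the teacher $q$. Then $m_{a^*}$ has the law of the student's output under that teacher, and $\mathbb E|a^*|\le CR$. The candidates and $a^*$ are independent of the remaining $N$ samples, so we may condition on them.

For (a), apply Lemma 2 with $\Delta_a=|a|$ and $j=a^*$, and then use Eq. (1).

For (b), let $L_a$ and $\hat L_a$ be the true and empirical errors of $m_a$. Select $\hat a$ minimizing $\hat L_a+\sqrt{|a|/N}$, and put
$$\xi=\sup_a\big(|\hat L_a-L_a|-\sqrt{|a|/N}\big)_+.$$
Hoeffding's inequality and a union bound give $\Pr(\xi>u)\le2e^{-2Nu^2}$, so $\mathbb E\xi\le2/\sqrt N$. Now $L_{\hat a}\le L_{a^*}+2\sqrt{|a^*|/N}+2\xi$, and Jensen's inequality gives the claim. □

**Proof of Corollary 1.** For (a), take $N=\lceil T(\epsilon/\eta)\log(TV)\rceil$ in Theorem 2(a). Since $T\epsilon\ge1$, the resulting learner attains $C'\eta$ throughout the class. Hence $2T+N>GT$, which gives Eq. (3).

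For (b), use the teacher $\alpha p+(1-\alpha)q_{t-1}$ and $N=\lceil T\log(TV)\rceil$. □

## B PROOFS FOR THE CHARACTERIZATION

**Proof of Lemma 3.** Every spare sample lies on the graph of $f$, and $k$ distinct points determine $f$. Until $k$ have been collected, each sample supplies a new one with conditional probability at least $\sigma/2$. So the failure probability is at most $\Pr(\mathrm{Bin}(n,\sigma/2)<n\sigma/4)\le e^{-n\sigma/16}$. The receiver detects failure by counting its points. □

**Proof of Theorem 3(a).** List the models $m_a$ from the proof of Theorem 2 that have $|a|\le CR$. There are at most $e^{CR}$ of them. By Eq. (2) and Markov's inequality, they include $m_{a^*}$ except with probability $1/6$. The list therefore succeeds with probability at least $2/3-1/6=1/2$. □

**A packing bound.** Suppose $\mathcal P$ is $(n,R',\eta)$-listable with $n\le2T$. We claim that every $\mathcal M\subseteq\mathcal P$ whose pairwise values of $H^2$ lie in $(9\eta,\rho]$ satisfies
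$$\log|\mathcal M|\le R'+C(1+T\rho\log V).\tag{7}$$

Fix $m_0\in\mathcal M$ and draw $2n$ samples $Z$ from it. Run the list learner on $\Phi(Z,U,a)$ for every $a$ with $|a|\le C(1+T\rho\log V)$, and merge the lists.

For each $m\in\mathcal M$, apply Theorem 1 with source $m_0$ and model $m$, together with Markov's inequality. With probability at least $1/4$, the merged list has a member within Hellinger distance $\sqrt\eta$ of $m$. No member is that close to two points of $\mathcal M$. So $|\mathcal M|/4$ is at most the maximum size of the merged list, which proves Eq. (7).

**Proof of Theorem 3(b).** Let $\mathcal N\subseteq\mathcal P$ be maximal with pairwise Hellinger distances above $3\sqrt\eta$. Every $p\in\mathcal P$ has a point $m(p)\in\mathcal N$ within $3\sqrt\eta$. Eq. (7) with $\rho=2$ gives $\log|\mathcal N|\le CT\log V$.

*A shortlist.* Given $4T$ real samples, run the list learner independently on four batches. Shortlist every point of $\mathcal N$ within $4\sqrt\eta$ of a listed model. The shortlist contains $m(p)$ with probability at least $15/16$. By Eq. (7) with $\rho=64\eta\le64\epsilon$, its size is at most $e^{C_1R}$.

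*A fingerprint.* Number the points of $\mathcal N$ consecutively. Two distinct numbers agree modulo at most $\log_2|\mathcal N|$ primes. Choose a prime uniformly among the first
$$B=\lceil16e^{C_1R}\log_2(2|\mathcal N|)\rceil.$$
It separates $m(p)$ from every other shortlisted point except with probability $1/16$. By averaging, for each $p$ some fixed prime does so too. That prime and the residue of $m(p)$ can be written in $O(\log B)$ nats. This is $O(R)$, because $R\ge\log V\ge\log T$.

*The teacher.* Put $\sigma=\epsilon/2$, $n=C_2T$ and $k=\lfloor n\sigma/4\rfloor$. For $C_2$ large, the message fits into a polynomial $f$ of degree below $k$. For $T$ large, $k\le Q/2$, since $Q>\sqrt{T^3/8}$. The teacher $q=(1-\sigma)p+\sigma u_f$ has $\mathrm{KL}(p\|q)=-\log(1-\sigma)\le\epsilon$.

*The student.* Among $n$ draws from $q$, the ones that are not spare are real samples. For $C_2$ large, there are at least $4T$ of them except with probability $1/16$, and Lemma 3 fails with probability at most $1/16$. The student outputs a shortlisted point with the transmitted residue. This is $m(p)$ with probability at least $3/4$, and $\mathcal D(m(p))\le9C_\Lambda\eta$. □

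**Proof of Theorem 3(c).** The first claim follows from (a) and Eq. (7) with $\rho=4\epsilon$.

For the second, let $\hat p$ be the output of the given learner. List a maximal set of sources within $\sqrt\epsilon$ of $\hat p$ whose pairwise distances exceed $3\sqrt\eta$. This list has at most $e^{\mathrm{Ent}(\epsilon,\eta)}$ members. With probability at least $1/2$, one of them is within $3\sqrt\eta$ of $p$. The proof of (b) uses listability only through this Hellinger accuracy, so it applies with $9\eta$ in place of $\eta$ and larger constants. □

## C PROOFS FOR THE LOOPS

**Proof of Theorem 4(a).** We start with two facts.

First, suppose $q$ answers fact $i$ wrongly. Then $q(i,1-\theta_i)\ge q(i,\theta_i)=:s^2$. The two symbols contribute at least $(\sqrt{\pi_i}-s)^2+s^2\ge\pi_i/2$ to $H^2(p,q)$. Hence
$$\mathrm{err}(q)\le2\mathcal D(q).\tag{8}$$

Second, suppose a training set has mutual information at most $I\ge1$ with $\theta$, and $K=\lceil8I\rceil\le F/2$. Let $e_i$ be the probability that the trained model answers fact $i$ wrongly. The bits of $\theta$ are independent, so the inequalities of Fano and Pinsker give $\sum_i2(1/2-e_i)^2\le I$. The mean of $e_i$ over $K<i\le2K$ is therefore at least $1/4$, and
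$$\mathbb E\,\mathrm{err}\ge K\pi_{2K}/4\gtrsim I^{-(\beta-1)}.\tag{9}$$

The information in $N$ real samples is $\log2$ times the expected number of distinct facts among them. This is at most $\sum_i\min\{1,N\pi_i\}\lesssim N^{1/\beta}$. Eqs. (8) and (9) give the real-data lower bound of order $N^{-c}$ for $N=O(T')$, used in Section 5.1. Memorizing the observed answers and splitting the other facts evenly attains it.

Now let $\epsilon_t=\mathbb E\mathcal D(q_t)$. Apply Theorem 1 conditionally on $(\theta,q_t)$. The training set of generation $t+1$ can then be realized as $\Phi(Z,U,a)$, so its information about $\theta$ is at most
$$I(\theta;Z)+\mathbb E|a|\lesssim T^{1/\beta}+T'\epsilon_t.$$
This is $O(T')=o(F)$, so Eq. (9) applies. Passing to the limit and using Eq. (8),
$$2\epsilon\ge e\gtrsim\big(T'^{1/\beta}+T'\epsilon\big)^{-(\beta-1)}.$$

Write $\epsilon=uT'^{-c}$. The display gives $u\gtrsim(1+u)^{-(\beta-1)}$, so $u\gtrsim1$. This is the first claim. It implies $T'^{1/\beta}\lesssim T'\epsilon$, and the display then gives the second. □

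**Proof of Theorem 4(b).** Put
$$\sigma=\epsilon_0/4,\qquad k=\lfloor(1-\alpha)T\sigma/4\rfloor,\qquad K=\lfloor k\log_3Q\rfloor.$$
The bounds on $V$ and $\epsilon_0$ give $T\epsilon_0\ge T^{1/(2\beta)}$. So for large $T$ we have $K\asymp T'\epsilon_0$, $K\le\min\{F,T^2\}$ and $k\le Q/2$.

*The loop.* A table $s\in\{0,1,?\}^K$ is encoded injectively as a polynomial $f_s$ of degree below $k$. The model with table $s$ assigns mass as follows.

- For $i\le K$ with $s_i\ne{?}$, it puts mass $(1-\sigma)\pi_i$ on $(i,s_i)$. All other symbols with $i\le K$ get zero.
- For $i>K$, it puts mass $(1-\sigma)\pi_i/2$ on each of $(i,0)$ and $(i,1)$.
- The remaining mass, which is at least $\sigma$, goes to $u_{f_s}$.

Each student decodes its predecessor's table by Lemma 3, and starts from a blank table if decoding fails. It then enters every answer with $i\le K$ that occurs in its training set. By induction, no entry is ever wrong.

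*The table fills.* Let $n_0=\lceil1/\pi_K\rceil$, which is polynomial in $T$, and let $t\ge n_0$. The table at generation $t$ is complete unless, during the last $n_0$ generations, decoding failed or some fact $i\le K$ never appeared. The probability of this is at most
$$n_0e^{-(1-\alpha)T\sigma/16}+Ke^{-\alpha T},$$
which is smaller than every inverse power of $T$.

*The scores.* Let $\tau=\sum_{i>K}\pi_i\asymp(T'\epsilon_0)^{-(\beta-1)}$. With a complete table,
$$\mathrm{err}(q_t)\le\tau,\qquad\mathrm{KL}(p\|q_t)=-\log(1-\sigma)+\tau\log2.$$
The last expression is at most $2\epsilon_0/3$ once $\epsilon_0\ge CT'^{-c}$. An incomplete table has error at most 1 and excess loss at most $\Lambda$, so it contributes negligibly to both expectations. □

**Proof of Theorem 5.** Let $\mathcal T=\{i>L\}$ and $\mu_t=\hat p_t(\mathcal T)$. Write $r_{t+1}=\alpha p+(1-\alpha)q_t$ and $r_0=p$. An item is *known* at $t$ if it is in the support of $\hat p_t$. It is *lost* at step $t$ if it is known at $t$ but not at $t+1$.

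An unknown item can become known only through a real sample. Therefore
$$\mathbb E\,\#\{\text{losses of items of }\mathcal T\text{ at steps }t<n\}\le nT\,S(L).\tag{10}$$

*Part (a).* Let $K_t$ count the known items of $\mathcal T$, and let $\bar K$ be the average of $\mathbb EK_t$ over $t<n$. We have $E_t\ge S(L+K_t)$, and the linear interpolation of $S$ is convex and nonincreasing. So $\bar E<S(2L)$ forces $\bar K>L$ for all large $n$.

Given the past, a known item $i$ is lost with probability $(1-r_{t+1}(i))^T$. By convexity, the conditional expected number of losses in $\mathcal T$ is at least $\varphi(K_t,r_{t+1}(\mathcal T))$, where
$$\varphi(K,u)=K(1-u/K)_+^T,\qquad\varphi(0,u)=0.$$
This function is the perspective of a convex function, so it is jointly convex. It is also nondecreasing in $K$.

Let $\bar\mu$ be the average of $\mathbb E\mu_{t+1}=\mathbb Er_{t+1}(\mathcal T)$ over $t<n$. Since $\bar\mu/L\le1/2$, Jensen's inequality and Eq. (10) give
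$$Le^{-2T\bar\mu/L}\le\varphi(L,\bar\mu)\le\varphi(\bar K,\bar\mu)\le T\,S(L).$$
Thus $\bar\mu\ge\Psi/2$.

Finally, $\mathcal D(\hat p_t)\ge(\sqrt{\mu_t}-\sqrt{S(L)})^2\ge\mu_t/2-S(L)$. The hypothesis gives $S(L)\le\Psi/(16\log16)$. Hence $\bar{\mathcal D}\ge\Psi/5$.

*Part (b), coverage.* Let $N_t$ be the number of known items. Put $\ell_t=(1-\alpha)\sigma/N_t$ and $h_t=(1-\ell_t)^T$. If $N_t\le(b+3)L$, then $h_t\le e^{-T\Psi/L}=TS(L)/L$.

Suppose instead that $N_t>(b+3)L$. Set aside three groups of known items: the $bL$ most frequent, those of rank at most $L$, and those in $\mathcal T$ with $p_j>1/(4T)$. The last group has at most $4TS(L)\le L$ members, so at least $L$ known items remain. Each is lost with probability
$$(1-\alpha p_j-\ell_t)^T\ge h_t(1-2Tp_j)\ge h_t/2.$$
Combining the two cases with Eq. (10) gives
$$\sum_{t<n}\mathbb Eh_t\le3nTS(L)/L.$$

Let $d_t$ be the probability that a given item $i$ is unknown at $t$. When it is known, $r_{t+1}(i)\ge\alpha p_i+\ell_t$. So $d_{t+1}\le(1-\alpha p_i)^T(d_t+\mathbb Eh_t)$, and hence
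$$(1+\alpha Tp_i)\,d_{t+1}\le d_t+\mathbb Eh_t.$$
Summing over $t$ shows that the long-run average of $p_id_t$ is at most $3S(L)/(\alpha L)$. Summing over $i\le L$ and adding $S(L)$ gives the bound on $\bar E$.

*Part (b), loss.* Let $\tilde p_t$ be $\hat p_t$ conditioned on its $bL$ most frequent items. The total mass removed is at most $\mu_t$.

If anything is removed, at least $(b-1)L$ retained items lie in $\mathcal T$. Each removed item then has mass at most $\mu_t/((b-1)L)$. So the mass removed from ranks at most $L$ is at most $1/(b-1)$, and
$$\tilde p_t(\mathcal T)\le\frac{\mu_t}{1-1/(b-1)}\le(1+\alpha/2)\mu_t.$$
It follows that $\mathbb E\mu_{t+1}\le\alpha S(L)+(1-\alpha/2)\mathbb E\mu_t+\sigma$. Since $\mathbb E\mu_0=S(L)$, we get $\mathbb E\mu_t\le C\Psi$ for all $t$.

Decoding moves the model by
$$\mathbb EH^2(\hat p_t,q_t)\le\mathbb E\|\hat p_t-q_t\|_1\le2(\mathbb E\mu_t+\sigma)\le C\Psi.$$
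For sampling, item $i$ contributes at most $\min\{1/T,2r_t(i)\}$ to the conditional mean of $H^2(r_t,\hat p_t)$. Hence
$$\mathbb EH^2(r_t,\hat p_t)\le L/T+2\mathbb E\mu_t\le C\Psi.$$

Put $g_t=(\mathbb EH^2(p,\hat p_t))^{1/2}$. Convexity gives $H^2(p,r_{t+1})\le(1-\alpha)H^2(p,q_t)$. The triangle inequality then gives
$$g_{t+1}\le\sqrt{1-\alpha}\,g_t+C\sqrt\Psi,\qquad g_0\le C\sqrt\Psi.$$
So $g_t^2\le C\Psi$ for all $t$, and Eq. (1) completes the proof. □
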